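\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\def\de{{\rm d}}
\def\pto{\stackrel{p}{\to}}
\def\dto{\stackrel{d}{\to}}

\title{The oracle property of the adaptive LASSO for ergodic diffusions: a proof by projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The adaptive LASSO-type estimator of De Gregorio and Iacus estimates the nonzero parameters of a discretely observed ergodic diffusion as efficiently as if the true submodel were known. We give a short proof of this oracle property. We project the unpenalized estimator onto the true submodel, orthogonally for the Hessian of the contrast. One comparison of two values of the objective function shows that the LASSO estimator is asymptotically equivalent to this projection. The comparison needs no preliminary rate for the LASSO estimator, no selection consistency, no first-order conditions and no argmin theorem. The same inequality, at two other points, gives consistency and correct selection.
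\end{abstract}

\section{Introduction}

The LASSO (Tibshirani, 1996) selects a model while estimating it, because an $L^1$ penalty makes some estimates exactly zero. Following Fan and Li (2001), such a procedure is said to have the oracle properties if asymptotically it finds the true zeros and loses no efficiency on the other parameters. Zou (2006) achieved this by giving each parameter its own weight, and Wang and Leng (2007) showed that the loss may be replaced by its quadratic approximation at an unpenalized estimator. De Gregorio and Iacus (2010) brought the method to discretely observed ergodic diffusions, where drift and diffusion parameters are estimated at different rates. Their main result, Theorem 3, is the subject of this paper.

We know of three ways to prove results of this kind. The first, used by Wang and Leng and by De Gregorio and Iacus, has three stages. One finds the rate of the estimator, inserts it in the first-order conditions to identify the zeros, and then solves the normal equations on the event that the selected model is correct. The shortest version known to us is that of Suzuki and Yoshida (2020, Section 5), who also allow bridge penalties. For several rates and other penalties, see De Gregorio and Iafrate (2021) and De Gregorio {\it et al.} (2024). The second way (Zou, 2006) passes to a limiting objective function with infinite values and relies on the epi-convergence results of Geyer (1994) and Knight and Fu (2000). The third constructs a solution with the right signs, together with a subgradient that certifies it (Wainwright, 2009; Zhou {\it et al.}, 2009).

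Our proof goes directly to the limit law. In the norm defined by the Hessian of the contrast, the penalty on the nonzero parameters has a Lipschitz constant $a_n\pto0$. The penalty on the zero parameters is at least $c_n$ times the distance to the true submodel, where $c_n\pto\infty$. Let $\Pi$ be the orthogonal projection onto that submodel, $\hat\theta_n$ the LASSO estimator and $\tilde\theta_n$ the unpenalized one. Comparing the objective function at $\hat\theta_n$ and at $\Pi\tilde\theta_n$ gives
$$\|\hat\theta_n-\Pi\tilde\theta_n\|\leq a_n$$
with probability tending to one, and $\Pi\tilde\theta_n$ has the oracle limit law by Slutsky's lemma. We never differentiate the objective function, and we do not need to know which coordinates of $\hat\theta_n$ vanish.

The ingredients have precedents. Comparing values is the usual ``basic inequality'' of LASSO theory (B\"uhlmann and van de Geer, 2011), and our consistency proof is essentially that of Suzuki and Yoshida. Approximating a minimizer by that of a nearby quadratic function is the theme of Hjort and Pollard (1993), and $\Pi\tilde\theta_n$ is the classical restricted minimum distance estimator. That a large multiple of a distance acts as a constraint is the exact penalty principle (Clarke, 1983, Proposition 2.4.3). Fan and Li (2001, Lemma 1) and Kinoshita and Yoshida (2019, Theorem 2) prove sparsity, for more general losses, by comparing the estimator with the point obtained by erasing its superfluous coordinates. They need the rate of the estimator first. What we add is the use of Hessian-orthogonal projections as comparison points. For these points the cross term involves only components orthogonal to the submodel, so the large penalty absorbs it wherever $\hat\theta_n$ may lie.

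Section \ref{sec:model} describes the model and the estimator, and Section \ref{sec:oracle} states the theorems. Section \ref{sec:ex} justifies two points in the wording of the hypotheses by examples. The proofs are in Section \ref{sec:proofs}, which does not depend on Section \ref{sec:ex}.

\section{The LASSO problem for a sampled diffusion}\label{sec:model}

Consider an ergodic solution in $\mathbb R^d$ of
\begin{equation}
\de X_t=b(\alpha,X_t)\de t+\sigma(\beta,X_t)\de W_t,
\end{equation}
where $W$ is a Brownian motion and $\theta=(\alpha,\beta)\in\Theta\subset\mathbb R^p\times\mathbb R^q$. As usual, the true value $\theta_0=(\alpha_0,\beta_0)$ is an interior point of $\Theta$. The data are ${\bf X}_n=(X_{i\Delta_n})_{0\le i\le n}$, with $\Delta_n\to0$, $n\Delta_n\to\infty$ and $n\Delta_n^2\to0$. We write $\mathcal I={\rm diag}(\Gamma_\alpha,\Gamma_\beta)$ for the Fisher information at $\theta_0$, assumed positive definite, and set
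$$\varphi(n)={\rm diag}\left(\frac1{n\Delta_n}{\bf I}_p,\ \frac1n{\bf I}_q\right).$$
Vectors are columns, $|\cdot|$ is the Euclidean norm, and $e_j$ is the $j$-th coordinate vector.

Let $\mathbb H_n({\bf X}_n,\theta)$ be a contrast, twice differentiable in $\theta$. Let $\tilde\theta_n=(\tilde\alpha_n,\tilde\beta_n)$ minimize it, and let $H_n=\ddot{\mathbb H}_n({\bf X}_n,\tilde\theta_n)$ be its Hessian there. The assumptions on the contrast are:
\begin{itemize}
\item[$\mathcal B_1$.] $G_n:=\varphi(n)^{1/2}H_n\,\varphi(n)^{1/2}\pto\mathcal I$;
\item[$\mathcal B_2$.] $Z_n:=\varphi(n)^{-1/2}(\tilde\theta_n-\theta_0)\dto N(0,\mathcal I^{-1})$.
\end{itemize}
The standard example is the Euler quasi-likelihood (Kessler, 1997; Yoshida, 2011). The regularity conditions $\mathcal A_1$--$\mathcal A_7$ that De Gregorio and Iacus place on the diffusion serve to verify $\mathcal B_1$ and $\mathcal B_2$ for such contrasts, and our proofs do not use them.

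De Gregorio and Iacus display $\mathcal B_1$ with the Hessian at a fixed parameter value, but apply it at $\tilde\theta_n$. We have written it in the form that they use, as do Suzuki and Yoshida (2020) and De Gregorio and Iafrate (2021). Under a strictly pointwise reading the oracle property can fail (Section \ref{sec:ex2}).

Given nonnegative, possibly random, weights $\lambda_{n,j}$ and $\gamma_{n,k}$, the LASSO-type estimator $\hat\theta_n=(\hat\alpha_n,\hat\beta_n)$ is a minimizer of
\begin{equation}\label{eq:F}
\mathcal F(\theta)=(\theta-\tilde\theta_n)'H_n(\theta-\tilde\theta_n)+\sum_{j=1}^p\lambda_{n,j}|\alpha_j|+\sum_{k=1}^q\gamma_{n,k}|\beta_k|.
\end{equation}
The minimum may be taken over $\Theta$ or over $\mathbb R^{p+q}$. When it is not attained, $\hat\theta_n$ is defined arbitrarily.

\section{Oracle properties}\label{sec:oracle}

Let $S=\{j:\theta_{0j}\neq0\}$. For $x\in\mathbb R^{p+q}$, let $x^*$ and $x^\circ$ collect the coordinates inside and outside $S$. For a matrix $G$, let $G^{**}$ be the submatrix with rows and columns in $S$. Thus $\mathcal I_0=\mathcal I^{**}$ and $\varphi_0(n)=\varphi(n)^{**}$ are the information and rate matrices of the true submodel. The assumptions on the weights are:
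\begin{itemize}
\item[$\mathcal C_1$.] $\lambda_{n,j}/\sqrt{n\Delta_n}\pto0$ if $\alpha_{0j}\ne0$, and $\gamma_{n,k}/\sqrt n\pto0$ if $\beta_{0k}\neq0$;
\item[$\mathcal C_2$.] $\lambda_{n,j}/\sqrt{n\Delta_n}\pto\infty$ if $\alpha_{0j}=0$, and $\gamma_{n,k}/\sqrt n\pto\infty$ if $\beta_{0k}=0$.
\end{itemize}
The theorems are numbered as in De Gregorio and Iacus (2010).

\begin{theorem}\label{th1}
Assume $\mathcal B_1$, $\mathcal B_2$ and $\mathcal C_1$. Then $\varphi(n)^{-1/2}(\hat\theta_n-\theta_0)=O_p(1)$, and in particular $\hat\theta_n\pto\theta_0$.
\end{theorem}

\begin{theorem}\label{th2}
Assume $\mathcal B_1$, $\mathcal B_2$, $\mathcal C_1$ and $\mathcal C_2$. Then $P(\hat\theta_n^\circ=0)\to1$.
\end{theorem}

Together these show that the support of $\hat\theta_n$ is $S$ with probability tending to one. The original statement of Theorem \ref{th2} does not list $\mathcal C_1$, although its proof appeals to Theorem \ref{th1}. The condition cannot simply be dropped (Section \ref{sec:ex1}). We now state the main result.

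\begin{theorem}[Oracle property]\label{th3}
Assume $\mathcal B_1$, $\mathcal B_2$, $\mathcal C_1$ and $\mathcal C_2$. Then
\begin{equation}\label{eq:oracle}
\varphi_0(n)^{-1/2}(\hat\theta_n^*-\theta_0^*)\dto N(0,\mathcal I_0^{-1}).
\end{equation}
\end{theorem}

Since the weights may be random, the theorems cover the choice of Zou (2006),
$$\lambda_{n,j}=\lambda_{n,0}|\tilde\alpha_{n,j}|^{-\delta_1},\qquad\gamma_{n,k}=\gamma_{n,0}|\tilde\beta_{n,k}|^{-\delta_2},\qquad\delta_1,\delta_2>0.$$
Indeed, by $\mathcal B_2$ each coordinate of $\tilde\theta_n$ is nonzero with probability tending to one, and it either has a nonzero limit or is $O_p(\varphi(n)_{jj}^{1/2})$. So, as in De Gregorio and Iafrate (2021), $\mathcal C_1$ and $\mathcal C_2$ hold when
$$\frac{\lambda_{n,0}}{\sqrt{n\Delta_n}}\to0,\quad(n\Delta_n)^{\frac{\delta_1-1}2}\lambda_{n,0}\to\infty,\quad\frac{\gamma_{n,0}}{\sqrt n}\to0,\quad n^{\frac{\delta_2-1}2}\gamma_{n,0}\to\infty.$$

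\section{Behavior of the LASSO method outside the assumptions}\label{sec:ex}

Both examples start from the Euler quasi-likelihood of the model
$$\de X_t=\big(-X_t+\alpha_1+\alpha_2(2+\sin X_t)\big)\de t+\beta\,\de W_t,$$
with $\Theta=(-2,2)^2\times(1,3)$ and $\theta_0=(1,0,2)$. If $\mu$ is the invariant law, then $\mathcal I_{12}=\frac14\int(2+\sin x)\,\mu(\de x)>0$. We write $T=n\Delta_n$.

\subsection{Large weights on the nonzero parameters}\label{sec:ex1}

Take $\lambda_{n,1}=T^2$, $\lambda_{n,2}=T^{3/4}$ and $\gamma_{n,1}=1$, so that $\mathcal C_2$ holds and $\mathcal C_1$ fails. For a small fixed $t>0$,
$$T^{-1}\mathcal F(0,t,2)\pto\mathcal I_{11}-2t\,\mathcal I_{12}+t^2\mathcal I_{22}<\mathcal I_{11}.$$
A minimizer therefore satisfies $T^2|\hat\alpha_{n,1}|=O_p(T)$, so $\hat\alpha_{n,1}\pto0$. Now $G_n\ge(1-o_p(1))\mathcal I$ as quadratic forms, and $\mathcal I$ is block diagonal. Hence $\hat\alpha_{n,2}=0$ would give $T^{-1}\mathcal F(\hat\theta_n)\ge\mathcal I_{11}-o_p(1)$. Thus, with probability tending to one, no minimizer has $\alpha_2=0$.

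\subsection{Pointwise convergence of the Hessian}\label{sec:ex2}

Take weights satisfying $\mathcal C_1$ and $\mathcal C_2$. Let $\psi\ge0$ be smooth and compactly supported, with $\psi(s)=s^2/2$ near $0$, and add
$$n^{-2}\psi\big(n\sqrt T(\alpha_1-\tilde\alpha_{n,1})\big)$$
to the contrast. The minimizer $\tilde\theta_n$ is unchanged. Near any fixed $\theta$ the added term vanishes with probability tending to one, so the pointwise limits of the scaled Hessian are also unchanged. However, $G_n$ now tends to $\mathcal I+e_1e_1'$. The derivation of \eqref{eq:rep} below is valid for any positive definite limit of $G_n$, and gives
$$\sqrt T(\hat\alpha_{n,1}-1)=Z_{n,1}+sZ_{n,2}+o_p(1),\qquad s=\frac{\mathcal I_{12}}{\mathcal I_{11}+1}.$$
The limiting variance is $(\mathcal I_{22}-2s\,\mathcal I_{12}+s^2\mathcal I_{11})/\det\Gamma_\alpha$. This equals the oracle variance $1/\mathcal I_{11}$ only for $s=\mathcal I_{12}/\mathcal I_{11}$, so \eqref{eq:oracle} fails.

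\section{Proofs}\label{sec:proofs}

By $\mathcal B_1$, the matrix $H_n$ is positive definite with probability tending to one, and we work on this event. There $\mathcal F$ is strictly convex and coercive, and we let $\hat\theta_n$ be its unique minimizer over $\mathbb R^{p+q}$. This loses nothing: by Theorem \ref{th1} that point lies in $\Theta$ with probability tending to one, and it is then the unique minimizer over $\Theta$ too.

\paragraph{Notation.} Put $\langle x,y\rangle=x'H_ny$ and $\|x\|^2=\langle x,x\rangle$. By $\mathcal B_1$,
\begin{equation}\label{eq:norm}
|\varphi(n)^{-1/2}x|\le O_p(1)\,\|x\|\qquad\text{uniformly in }x.
\end{equation}
Let $\Pi$ be the projection onto $M=\{x:x^\circ=0\}$ that is orthogonal for $\langle\cdot,\cdot\rangle$, and let $x^\perp=x-\Pi x$. List the weights in \eqref{eq:F} as $w_1,\dots,w_{p+q}$, and set
$$a_n=\sum_{j\in S}w_j\sqrt{(H_n^{-1})_{jj}},\qquad c_n=\min_{j\notin S}\frac{w_j}{\sqrt{(H_n)_{jj}}},\qquad r_n=\|\tilde\theta_n-\theta_0\|.$$
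(If no parameter is zero, then $x^\perp=0$ for all $x$, and we put $c_n=n$.) By $\mathcal B_1$, the $j$-th term in $a_n$ or $c_n$ is $w_j\varphi(n)_{jj}^{1/2}$ times a factor with a finite positive limit, namely $(G_n^{-1})_{jj}^{1/2}$ or $(G_n)_{jj}^{-1/2}$. Also $r_n^2=Z_n'G_nZ_n$. Hence
\begin{equation}\label{eq:lim}
a_n\pto0\ \text{ under }\mathcal C_1,\qquad c_n\pto\infty\ \text{ under }\mathcal C_2,\qquad r_n=O_p(1).
\end{equation}

\paragraph{The inequality.} The Cauchy--Schwarz inequality for $x_j=\langle H_n^{-1}e_j,x\rangle$, and the bound $\|x^\perp\|={\rm dist}(x,M)\le\sum_{j\notin S}|x_j|\,\|e_j\|$, give respectively
$$\sum_{j\in S}w_j|x_j|\le a_n\|x\|,\qquad\sum_{j\notin S}w_j|x_j|\ge c_n\|x^\perp\|.$$
So for $y\in M$, the penalty at $\hat\theta_n$ minus the penalty at $y$ is at least $c_n\|\hat\theta_n^\perp\|-a_n\|\hat\theta_n-y\|$. Expanding the square in $\mathcal F(\hat\theta_n)\le\mathcal F(y)$, we obtain
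\begin{equation}\label{eq:basic}
\|\hat\theta_n-y\|^2+c_n\|\hat\theta_n^\perp\|\le a_n\|\hat\theta_n-y\|+2\langle\hat\theta_n-y,\tilde\theta_n-y\rangle,\qquad y\in M.
\end{equation}
If $y$ is $\Pi\hat\theta_n$ or $\Pi\tilde\theta_n$, one factor of the inner product is orthogonal to $M$, so the product equals $\langle\hat\theta_n^\perp,\tilde\theta_n^\perp\rangle$. Moreover $\|\tilde\theta_n^\perp\|\le r_n$, because $\theta_0\in M$. Therefore
\begin{equation}\label{eq:key}
\|\hat\theta_n-y\|^2+(c_n-2r_n)\|\hat\theta_n^\perp\|\le a_n\|\hat\theta_n-y\|,\qquad y\in\{\Pi\hat\theta_n,\Pi\tilde\theta_n\}.
\end{equation}
Each theorem now follows from one choice of $y$.

\begin{proof}[Proof of Theorem \ref{th1}]
Take $y=\theta_0$ in \eqref{eq:basic}. This gives $\|\hat\theta_n-\theta_0\|\le a_n+2r_n$, and \eqref{eq:norm} and \eqref{eq:lim} finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th2}]
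Take $y=\Pi\hat\theta_n$ in \eqref{eq:key}, so that $\hat\theta_n-y=\hat\theta_n^\perp$. If $c_n\ge a_n+2r_n$, we get $\hat\theta_n^\perp=0$, that is, $\hat\theta_n^\circ=0$. By \eqref{eq:lim}, this happens with probability tending to one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th3}]
Take $y=\Pi\tilde\theta_n$ in \eqref{eq:key}. If $c_n\ge2r_n$, we get $\|\hat\theta_n-\Pi\tilde\theta_n\|\le a_n$. By \eqref{eq:norm} and \eqref{eq:lim}, it follows that
$$\varphi(n)^{-1/2}(\hat\theta_n-\theta_0)=V_n+o_p(1),\qquad V_n:=\varphi(n)^{-1/2}(\Pi\tilde\theta_n-\theta_0).$$
Since $\varphi(n)$ is diagonal, the definition of $\Pi$ says that $V_n^\circ=0$ and $(G_n(Z_n-V_n))^*=0$. Thus $G_n^{**}V_n^*=(G_nZ_n)^*$, and
\begin{equation}\label{eq:rep}
\varphi_0(n)^{-1/2}(\hat\theta_n^*-\theta_0^*)=(G_n^{**})^{-1}(G_nZ_n)^*+o_p(1).
\end{equation}
By $\mathcal B_1$, $\mathcal B_2$ and Slutsky's lemma, $G_nZ_n\dto N(0,\mathcal I)$, so $(G_nZ_n)^*\dto N(0,\mathcal I_0)$. As $G_n^{**}\pto\mathcal I_0$, the right side of \eqref{eq:rep} converges in law to $N(0,\mathcal I_0^{-1})$.
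\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\small
\item B\"uhlmann, P., van de Geer, S. (2011) {\it Statistics for High-Dimensional Data}, Springer, Berlin.

\item Clarke, F.H. (1983) {\it Optimization and Nonsmooth Analysis}, Wiley, New York.

\item De Gregorio, A., Frisardi, D., Iafrate, F., Iacus, S. (2024) Adaptive Elastic-Net estimation for sparse diffusion processes, arXiv:2412.16659.

\item De Gregorio, A., Iacus, S.M. (2010) Adaptive LASSO-type estimation for ergodic diffusion processes, arXiv:1002.1312. Our comments refer to this version. A later one appeared as Adaptive LASSO-type estimation for multivariate diffusion processes, {\it Econometric Theory}, {\bf 28} (2012), 838--860.

\item De Gregorio, A., Iafrate, F. (2021) Regularized bridge-type estimation with multiple penalties, {\it Ann. Inst. Statist. Math.}, {\bf 73}, 921--951; arXiv:2010.08384.

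\item Fan, J., Li, R. (2001) Variable selection via nonconcave penalized likelihood and its oracle properties, {\it J. Amer. Statist. Assoc.}, {\bf 96}, 1348--1360.

\item Geyer, C.J. (1994) On the asymptotics of constrained $M$-estimation, {\it Ann. Statist.}, {\bf 22}, 1993--2010.

\item Hjort, N.L., Pollard, D. (1993) Asymptotics for minimisers of convex processes, technical report; arXiv:1107.3806.

\item Kessler, M. (1997) Estimation of an ergodic diffusion from discrete observations, {\it Scand. J. Statist.}, {\bf 24}, 211--229.

\item Kinoshita, Y., Yoshida, N. (2019) Penalized quasi likelihood estimation for variable selection, arXiv:1910.12871.

\item Knight, K., Fu, W. (2000) Asymptotics for lasso-type estimators, {\it Ann. Statist.}, {\bf 28}, 1356--1378.

\item Suzuki, T., Yoshida, N. (2020) Penalized least squares approximation methods and their applications to stochastic processes, {\it Jpn. J. Stat. Data Sci.}, {\bf 3}, 513--541. Section numbers refer to arXiv:1811.09016.

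\item Tibshirani, R. (1996) Regression shrinkage and selection via the lasso, {\it J. Roy. Statist. Soc. Ser. B}, {\bf 58}, 267--288.

\item Wainwright, M.J. (2009) Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso), {\it IEEE Trans. Inform. Theory}, {\bf 55}, 2183--2202.

\item Wang, H., Leng, C. (2007) Unified LASSO estimation by least squares approximation, {\it J. Amer. Statist. Assoc.}, {\bf 102}, 1039--1048.

\item Yoshida, N. (2011) Polynomial type large deviation inequalities and quasi-likelihood analysis for stochastic differential equations, {\it Ann. Inst. Statist. Math.}, {\bf 63}, 431--479.

\item Zhou, S., van de Geer, S., B\"uhlmann, P. (2009) Adaptive Lasso for high dimensional regression and Gaussian graphical modeling, arXiv:0903.2515.

\item Zou, H. (2006) The adaptive lasso and its oracle properties, {\it J. Amer. Statist. Assoc.}, {\bf 101}, 1418--1429.
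\end{list}

\end{document}
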